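# Estimating Partition Parameters of a Network from a Single Incomplete Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what one incomplete observation reveals about an arbitrary network when the observer does not know which part is missing. In the model of Fotakis, Pittas, and Skoulakis, each vertex is hidden independently with a known probability $p$, and edges between hidden vertices disappear. Fix $p$ and $k$. We show that for every network with $n$ vertices and $m\ge n$ edges, one sample and no queries determine, within $O(\sqrt{mn})$, which matrices of edge counts arise from partitions into $k$ parts. This yields estimates of the maximum cut, the distance to $k$-colorability and the modularity with $k$ communities. For $p$ close to $1$, the order of the error is optimal even if the hidden vertices are revealed. The estimates do not come from recovering the network: for $p=1/2$, finding a nearly maximum cut can require $\Omega(n^2/m)$ neighborhood queries.

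We then consider any known erasure mechanism governed by finitely many random latent vertex types, with a connected type graph. One sample gives error $o(m)$ on all networks with $m/n\to\infty$ if and only if the type graph is not bipartite. This is a counterpart of Lovász's cancellation law for sparse, randomly masked networks. Our guarantees are statistical, and the estimators use exhaustive search.

## 1 Introduction

Missing links in network data are usually correlated, because they reflect the behavior of the participants. Correlated losses can create structure that the actual network does not have. For example, users who keep their contacts private appear to form a large independent set, however densely they are connected. An analyst typically has one snapshot and no record of who withheld information. In this work, we ask whether the large-scale structure of a network can still be told apart from the structure created by observing it.

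**Relation to Previous Work and Motivation.** Network completion usually assumes a generative model for the network (Hanneke and Xing 2009). Methods for arbitrary networks mostly treat local statistics, which can be corrected by rescaling (Bliss, Danforth, and Dodds 2014; Klusowski and Wu 2018). Fotakis, Pittas, and Skoulakis (2021) introduced a model in which the network is arbitrary and the hidden vertices are unknown. They estimate edge and clique counts from two samples and a few neighborhood queries, and they ask what can be proved with one sample.

We take up this question for parameters defined by optimizing over partitions. Here rescaling fails. If half of the vertices of a complete graph are hidden, the rescaled maximum cut of the sample is about $n^2/3$, while the true value is about $n^2/4$. If the hidden set were known, one could solve the problem on the subgraph induced by the visible vertices. That procedure was recently shown to work whenever the average degree is large (Bei and Wu 2026; Bender and Krauthgamer 2026).

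The hidden set, however, cannot always be identified. Suppose the network is a complete graph with the edges inside a random $p$-fraction of its vertices removed. The sample then has two holes, and nothing shows which one is real. A network can contain many independent ambiguities of this kind. We prove that they do not affect the parameters.

**Hidden Vertices and Masks: Our Model.** The underlying network is a fixed simple graph $G=(V,E)$ with $n$ vertices and $m$ edges. In the *hidden-vertex model*, each vertex joins a set $S$ independently with probability $p\in(0,1)$. The sample $H$ is $G$ without the edges inside $S$. The algorithm receives $H$ and $p$, but not $S$.

More generally, a *mask* consists of a positive probability vector $\pi$ on a set $[r]$ of types and a symmetric matrix $M\in[0,1]^{r\times r}$. Each vertex $x$ independently draws a type $\sigma_x\sim\pi$. Each edge $uv$ is then kept independently with probability $M(\sigma_u,\sigma_v)$. The algorithm receives $H$ and $(\pi,M)$, but not $\sigma$. The *type graph* joins $a$ and $b$ when $M(a,b)>0$. A loop counts as an odd cycle.

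Hidden vertices and independent edge deletion are both masks. So is the mechanism in which each vertex draws one of finitely many privacy levels and conceals its edges at the corresponding rate.

**Notation.** We identify weighted graphs with their adjacency matrices and write $A$ for the matrix of $G$. The degree of $x$ in $G$ is $d_x$, and $P$ is the transition matrix of the random walk on $G$, which stays put at isolated vertices. We write $d_H$ and $P_H$ for the same objects in $H$. Let $A(U,T)=1_U^\top A1_T$, and let $A[U]$ be the subgraph induced by $U$. The norm $\|\cdot\|_1$ is entrywise, and $\|f\|_G=\sum_xd_x\|f_x\|_1$.

A *$k$-partition* is a matrix $c\in[0,1]^{V\times k}$ whose rows sum to one. Its *quotient* $c^\top Ac$ records the edge counts within and between the parts. We define
$$\mathcal Q_k(A)=\{c^\top Ac: c\text{ is a $k$-partition}\},$$
and let $\operatorname{dist}_k(A,B)$ be the Hausdorff distance between $\mathcal Q_k(A)$ and $\mathcal Q_k(B)$ in $\|\cdot\|_1$. Allowing fractional rows matters little. Rounding the rows independently preserves the expected quotient of a simple graph, and each entry has variance $O(\sum_xd_x^2)=O(mn)$.

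### Our Contributions: Results and Techniques

Our first result shows that one sample yields a surrogate network with nearly the same quotients as $G$.

**Theorem 1.** *For all $p,\delta\in(0,1)$ and $k\ge2$, there is a constant $C$ with the following property. Given one sample of any network $G$ with $m\ge n$ in the hidden-vertex model, Algorithm 1 makes no queries and, with probability at least $1-\delta$, returns a graph $\hat G$ with*
$$\operatorname{dist}_k(G,\hat G)\le C\sqrt{mn}.$$

Thus $\hat G$ gives the maximum $k$-cut and the number of edge deletions needed for $k$-colorability within $O(\sqrt{mn})$. It gives the best modularity of a partition into $k$ parts within $O(\sqrt{n/m})$. Since the maximum cut is at least $m/2$, it is estimated within a factor $1\pm\epsilon$ once the average degree exceeds a constant multiple of $1/\epsilon^2$. No connectivity or regularity is assumed.

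The algorithm returns any network of which $H$ is a typical sample, so the proof must compare two explanations of the same data. We show that the network splits into two regions with few edges between them. In one region, the two hidden sets coincide. In the other, each explanation regards the other's hidden set as a real hole, and both networks behave like a common network that has been sampled once.

This argument is specific to hidden vertices, but the conclusion is far more general.

**Theorem 2.** *Fix a mask with finitely many types and a connected type graph.*

*(a) Suppose the type graph is not bipartite. For all $k\geq 2$ and $\epsilon,\delta>0$, there is a $D$ such that, given one sample of any network with $m\ge Dn$, Algorithm 2 returns $\hat G$ with $\operatorname{dist}_k(G,\hat G)\le\epsilon m$ with probability at least $1-\delta$.*

*(b) Suppose the type graph is bipartite. For large $n$, no estimator using one sample determines the maximum cut within $m/5$ with probability $2/3$ on all networks with $m\geq n^2/5$, even if the types are revealed.*

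A sample resembles the tensor product of the network with the mask. Lovász (1967, 1971) proved that a non-bipartite factor can be cancelled from an isomorphism between tensor products of finite graphs. His proof counts homomorphisms from small graphs, and in sparse networks such counts do not control cuts.

Instead, we describe each vertex by the types, under both explanations, that it reaches with a short random walk. Changing the type of the vertex in one explanation rescales this array along one axis. An array has at most one rescaling with prescribed marginals, so only boundedly many arrays can be reached by such changes. This reduces the comparison to a problem of bounded size, where Lovász's argument applies.

We complement these theorems with two lower bounds for the hidden-vertex model. The first shows that, for $p$ near $1$, knowing the hidden set would not improve the order of the error. It also shows that a vanishing relative error then requires $m/n\to\infty$.

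**Theorem 3.** *There is a constant $p_0<1$ such that the following holds for every $p\in[p_0,1)$, all large $n$ and all $400\le D\le n/2$. No estimator that sees one sample and its hidden set determines the maximum cut within $\sqrt{mn}$ with probability $2/3$ on all networks with $Dn/4\le m\le Dn$.*

The second shows that the value of the best cut can be known when no good cut can be found. A neighborhood query returns all neighbors in $G$ of a chosen vertex.

**Theorem 4.** *Let $p=1/2$. There is a constant $\gamma>0$ such that the following holds for all large $D$ and all multiples $n$ of $D$. For every algorithm with one sample and at most $n/(2D)$ neighborhood queries, there is a network with $m=\Theta(Dn)$ on which the expected size of the returned cut is at least $\gamma Dn$ below the maximum.*

We leave open whether the estimates can be computed in polynomial time for tractable parameters, whether Theorem 3 holds for small $p$, and whether Theorem 2 extends to continuous types or disconnected type graphs. The proof of Theorem 2(a) uses compactness and gives no explicit value of $D$.

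### Other Related Work

Estimating partition parameters of dense graphs from random induced subgraphs goes back to Goldreich, Goldwasser, and Ron (1998). Sets of quotients characterize the convergence of dense graphs (Borgs et al. 2012) and underlie the sparse limit theory of Kunszenti-Kovács, Lovász, and Szegedy (2019). Unlike those works, we do not track the number of vertices in each part. McDiarmid and Skerman (2021) estimate modularity under independent edge deletion, which is the case of a single type.

The closest technical work is that of Bei and Wu (2026) and Bender and Krauthgamer (2026). They analyze a known random vertex set through support functions and contraction inequalities, and our Lemmas 1 and 3 adapt their method. The comparison of competing explanations, which is our main contribution, does not arise in their setting.

David and Feige (2016) study the recovery of a random coloring planted in a host graph, which is a mask whose type graph is a triangle. Brakensiek and Davies (2022) give algorithms for factoring graphs that are close to a tensor product with a triangle.

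## 2 Estimating Quotients with Hidden Vertices

We first make precise what a typical sample is. A random set is nearly uncorrelated with every function that is computed from neighborhood averages. For $\xi\in\mathbb R^V$ and $\phi:[-1,1]^K\to\mathbb R$, define
$$\operatorname{dev}_G(\xi,\phi)=\max_{y\in[-1,1]^{V\times K}}\Big|\sum_x\xi_x\,d_x\,\phi\big((Py)_x\big)\Big|.$$

**Lemma 1.** *Let the $\xi_x\in[-1,1]$ be independent with mean zero. If $|\phi|\le L$ and $\phi$ is $L$-Lipschitz in the Euclidean norm, then $\mathbb E[\operatorname{dev}_G(\xi,\phi)]\le10KL\sqrt{mn}$.*

*Proof.* We use the vector contraction inequality of Maurer (2016). For $L$-Lipschitz functions $h_x$, vectors $z_x(y)\in\mathbb R^K$ and independent uniform signs, it states that
$$\mathbb E\sup_y\sum_x\varepsilon_xh_x(z_x(y))\le\sqrt2L\;\mathbb E\sup_y\sum_{x,i}\varepsilon_{xi}z_x(y)_i.$$
Ignore isolated vertices, and take $h_x(z)=d_x(\phi(z/d_x)-\phi(0))$ and $z_x(y)=(Ay)_x$. The right side equals
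$$\sqrt2L\sum_{u,i}\mathbb E\Big|\sum_{x}A_{ux}\varepsilon_{xi}\Big|\le\sqrt2LK\sum_u\sqrt{d_u}\le2LK\sqrt{mn}.$$
By symmetrization, replacing $\varepsilon_x$ by $\xi_x$ costs a factor of $2$. The absolute value costs another factor of $2$, since the sum vanishes at $y=0$. Finally, $\phi(0)$ contributes at most $L(\sum_xd_x^2)^{1/2}\le L\sqrt{2mn}$. ∎

Let $q=1-p$, $\xi=1_S-p$ and $C_0=20(k^2+1)/\delta$. We call $(G,S)$ *typical* if, for all $w\in[-1,1]^V$ and $y\in[-1,1]^{V\times k^2}$,
$$\Big|\sum_x\xi_x\,(Pw)_x\max_i\,(Ay)_{xi}\Big|\le C_0\sqrt{mn}.\tag{1}$$
By Lemma 1 with $\phi(t,z)=t\max_iz_i$ and Markov's inequality, the true pair is typical with probability at least $1-\delta$.

---

**Algorithm 1** Surrogate Network from One Sample with Hidden Vertices.

**Input:** A sample $H$ and the parameters $p,k,\delta$.
**Output:** A graph $\hat G$ on $V$.

1. Search for a typical pair $(G',S')$ such that removing the edges of $G'$ inside $S'$ gives $H$.
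2. **return** $G'$ if such a pair exists, and $H$ otherwise.

---

Theorem 1 is now immediate from the following lemma. Throughout this section, $\Lambda=\sqrt{mn}$, and implicit constants depend only on $p$, $k$ and $\delta$.

**Lemma 2.** *If typical pairs $(G,S)$ and $(G',S')$ give the same sample $H$ and $m\ge n$, then $\operatorname{dist}_k(G,G')=O(\Lambda)$.*

Fix two such pairs, and mark the objects of the second with primes. Taking $w=1$ and equal columns in (1) gives $\|A'\xi'\|_1\le C_0\sqrt{m'n}$. Hence $A'(S',S')\le2p^2m'+2C_0\sqrt{m'n}$, and
$$2m\ge\|H\|_1\ge2(1-p^2)m'-2C_0\sqrt{m'n}.$$
It follows that $m'=O(m)$. So both pairs satisfy (1) with right side $O(\Lambda)$, and their roles are symmetric. In particular,
$$\|A\xi\|_1+\|A'\xi'\|_1=O(\Lambda).\tag{2}$$

Write $f\approx g$ if $\|f-g\|_G=O(\Lambda)$, and compare sets through their indicators. Call $U\subseteq V$ *smooth* if $1_U\approx Pw$ for some $w$ with entries $O(1)$. For example, $V$ is smooth. Since $|(Ay)_{xi}|\le d_x$, inequality (1) shows that every smooth $U$ satisfies
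$$\Big|\sum_{x\in U}\xi_x\max_i\,(Ay)_{xi}\Big|=O(\Lambda)\tag{3}$$
for all $y$ with entries in $[-1,1]$ and at most $k^2$ columns. Taking $y=1_T$ gives, for every $T\subseteq V$,
$$A(U\cap S,T)=pA(U,T)+O(\Lambda).\tag{4}$$

The next lemma says that, on a smooth set, sampling acts like the tensor product with
$$W=\begin{pmatrix}q^2&pq\\pq&0\end{pmatrix}.$$

**Lemma 3.** *If $U$ is smooth and $j\le k^2$, then*
$$\operatorname{dist}_j\big(H[U\setminus S],\,q^2A[U]\big)=O(\Lambda),\qquad\operatorname{dist}_j\big(H[U],\,A[U]\otimes W\big)=O(\Lambda).$$

*Proof.* Put $S_0=V\setminus S$, $S_1=S$, $\pi_0=q$ and $\pi_1=p$. Let $\mathcal C(T)$ be the set of $j$-partitions of $T$, padded with zero rows. The convex set $A\,\mathcal C(T)$ has support function $y\mapsto\sum_{x\in T}\max_i(Ay)_{xi}$.

The $\ell_1$ Hausdorff distance between compact convex sets is the largest difference of their support functions on the $\ell_\infty$ unit ball. By (3), the sets $A\,\mathcal C(U\cap S_a)$ and $\pi_aA\,\mathcal C(U)$ are therefore within $O(\Lambda)$. So each $f_a\in\mathcal C(U\cap S_a)$ has a partner $\tilde f_a\in\pi_a\mathcal C(U)$ with $\|A(f_a-\tilde f_a)\|_1=O(\Lambda)$, and conversely. All rows have $\ell_1$ norm at most one, so
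$$\|f_a^\top Af_b-\tilde f_a^\top A\tilde f_b\|_1\le\|A(f_a-\tilde f_a)\|_1+\|A(f_b-\tilde f_b)\|_1=O(\Lambda).$$
The quotients of $H[U\setminus S]$ are the matrices $f_0^\top Af_0$. Those of $H[U]$ are the sums $\sum_{(a,b)\ne(1,1)}f_a^\top Af_b$. The same expressions in $\tilde f_0,\tilde f_1$ are the quotients of $q^2A[U]$ and $A[U]\otimes W$. ∎

We next determine what the competing hidden set $S'$ looks like inside $G$.

**Lemma 4** (Splitting Lemma)**.** *Let $g=P1_{S'\setminus S}/(pq)$. There is a partition of $V$ into smooth sets $U_0,U_1,U_2$ such that*

*(i) $1_{U_0}\approx g$;*

*(ii) $S'\approx U_2\cup(U_1\cap S)$;*

*(iii) $A(U_1,V\setminus U_1)=O(\Lambda)$.*

*Proof.* Let $f=P1_{S'}/p$, and ignore vertices that are isolated in $G$. We first evaluate $g$ on $S$ and $f$ outside $S$. Since $S'$ is independent in $H$, we have $g=0$ on $S\cap S'$ and $f=0$ on $S'\setminus S$.

A vertex $x\notin S'$ has the same neighbors in $H$ and $G'$, so $H(x,S')=p\,d_H(x)+(A'\xi')_x$. If $x\in S$, then $H(x,S')=pq\,d_xg_x$ and $d_H(x)=qd_x-(A\xi)_x$. If $x\notin S$, then $H(x,S')=p\,d_xf_x$ and $d_H(x)=d_x$. By (2),
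$$1_S\,g\approx1_{S\setminus S'},\qquad1_{V\setminus S}\,f\approx1_{V\setminus(S\cup S')}.\tag{5}$$

We now show that $g$ and $f$ are nearly Boolean on all of $V$. Apply (1), after rescaling, to $w=1_{S'\setminus S}/(pq)$ and the columns $\pm(1-w)$. This gives
$$p\sum_xd_xg_x|1-g_x|=\sum_{x\in S}d_xg_x|1-g_x|+O(\Lambda),$$
and the right side is $O(\Lambda)$ by (5). Every $t\ge0$ is within $2t|1-t|$ of $\{0,1\}$. Hence $g\approx1_X$ for $X=\{g>1/2\}$. The same argument on $V\setminus S$ gives $f\approx1_Y$ for $Y=\{f>1/2\}$.

Since $qg\le f$, we have $q\le|1_X-g|+|f-1_Y|$ on $X\setminus Y$, and so $X\setminus Y\approx\emptyset$. Set $U_0=X\cap Y$, $U_1=Y\setminus X$ and $U_2=V\setminus Y$. Their indicators are approximately $g$, $f-g$ and $1-f$. Thus they are smooth and (i) holds. Statement (ii) follows from (5).

For (iii), recall that $g\approx0$ on $U_1$, so $A(U_1,S'\setminus S)=O(\Lambda)$. By (ii), $S'\setminus S\approx U_2\setminus S$. Then (4), applied to $U_2$, gives $A(U_1,U_2)=O(\Lambda)$. Using $f\approx1$ on $U_1$, followed by (ii) and (4), we get
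$$pA(U_1,V)=A(U_1,S')+O(\Lambda)=A(U_1,U_2)+pA(U_1,U_1)+O(\Lambda).$$
Therefore $A(U_1,V)-A(U_1,U_1)=O(\Lambda)$. ∎

*Proof of Lemma 2.* We use three properties of the distance.

- It ignores isolated vertices and satisfies $\operatorname{dist}_k(B,B')\le\|B-B'\|_1$.
- It is subadditive over disjoint unions, since the quotients of the two pieces add.
- It satisfies $\operatorname{dist}_k(B\otimes W,B'\otimes W)\le\operatorname{dist}_{k^2}(B,B')$. Indeed, the $k$-partitions of $B\otimes W$ are exactly the pairs $(c_0,c_1)$ of marginals of partitions $c$ of $B$ into $[k]\times[k]$. The quotient $\sum_{a,b}W_{ab}c_a^\top Bc_b$ is obtained from $c^\top Bc$ by a fixed linear $\ell_1$ contraction.

Apply Lemma 4 to both pairs, obtaining $U_i,g$ and $U_i',g'$. Write $\sim$ for equality up to $O(\Lambda)$ in $\|\cdot\|_H$. This is implied by closeness in either $\|\cdot\|_G$ or $\|\cdot\|_{G'}$.

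Let $J=V\setminus(S\cup S')$. A vertex $x\in J$ has the same neighbors in $G$, $G'$ and $H$, so
$$pq\,d_H(x)(g_x-g'_x)=H(x,S')-H(x,S)=(A'\xi')_x-(A\xi)_x.$$
By (2) and (i), $J\cap U_0\sim J\cap U_0'$. Put $J_0=J\cap U_0$ and $J_1=J\setminus J_0$. Then (ii) gives
$$J_0\sim U_0\setminus S\sim U_0'\setminus S',\qquad J_1\sim U_1\setminus S\sim U_1'\setminus S'.$$
For the second pair, (ii) also says that $V\setminus S\sim U_0'\cup(U_1'\setminus S')$. By (iii), only $O(\Lambda)$ edges of $H$ join these two sets.

Let $\simeq$ denote $\operatorname{dist}_k$-distance $O(\Lambda)$. We obtain
$$\begin{aligned}q^2A&\simeq H[V\setminus S]\\&\simeq H[U_0']\sqcup H[J_1]\\&\simeq\big(A'[U_0']\otimes W\big)\sqcup H[J_1]\\&\simeq\big(q^{-2}H[J_0]\otimes W\big)\sqcup H[J_1].\end{aligned}$$
The first step is Lemma 3 for $(G,S)$. The last two steps are Lemma 3 for $(G',S')$, with $j=k$ and $j=k^2$, respectively. Exchanging the two pairs shows that $q^2A'$ is close to the same final graph. Hence $A\simeq A'$. ∎

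## 3 Estimating Quotients under a General Mask

We now prove Theorem 2(a). Let $1_a$ be the indicator of the vertices of type $a$, let $A^\sigma_{uv}=A_{uv}M(\sigma_u,\sigma_v)$, and let $K=r^2k+1$. A pair $(G,\sigma)$ with $m\geq1$ and $H\subseteq G$ is an *$\eta$-explanation* of $H$ if:

- **(E1)** $\|(H-A^\sigma)f\|_1\le\eta m$ for all $f\in[-1,1]^V$.
- **(E2)** $\operatorname{dev}_G(1_a-\pi_a,\phi)\le\eta m$ for every type $a$ and every $1$-Lipschitz $\phi:[-1,1]^K\to[-1,1]$.

For fixed $\eta$, the true pair is an $\eta$-explanation with probability at least $1-\delta$ once $m/n$ is large enough. By Hoeffding's inequality and a union bound over pairs of sign vectors, (E1) fails with probability at most $4^ne^{-\eta^2m/2}$. For (E2), apply Lemma 1 and Markov's inequality to a finite $\eta/4$-net of the test functions in the supremum norm. So it remains to prove the following.

**Lemma 5.** *Suppose the type graph is connected and not bipartite. For all $k$ and $\epsilon>0$, there is an $\eta>0$ such that any two $\eta$-explanations $(G,\sigma)$ and $(G',\sigma')$ of the same graph satisfy $\operatorname{dist}_k(G,G')\le\epsilon m$.*

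---

**Algorithm 2** Surrogate Network from One Masked Sample.

**Input:** A sample $H$, the mask $(\pi,M)$, the number $k$, and $\eta$ from Lemma 5.
**Output:** A graph $\hat G$ on $V$.

1. Search for an $\eta$-explanation $(G',\sigma')$ of $H$.
2. **return** $G'$ if one exists, and $H$ otherwise.

---

Define
$$W_{ab}=\pi_a\pi_bM(a,b),\qquad\rho_a=\sum_b\pi_bM(a,b),\qquad R(a,b)=\pi_bM(a,b)/\rho_a.$$
The type graph is connected and not bipartite, so we can fix an odd $\ell$ such that $W^\ell$ and the stochastic matrix $\Pi=R^\ell$ have only positive entries.

The proof of Lemma 5 has three ingredients. The first replaces any partition by one that can be read from $\ell$-step averages. It is a regularity statement in the spirit of Trevisan, Tulsiani, and Vadhan (2009). For $L>0$, let $F_L(z)$ be the Euclidean projection of $kLz$ onto the probability simplex in $\mathbb R^k$.

**Lemma 6.** *For every $k$-partition $c$, there is a $k$-partition $y$ such that $\tilde c_x=F_L((P^\ell y)_x)$ satisfies*
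$$\|\tilde c^\top A\tilde c-c^\top Ac\|_1\le8\sqrt k\,L^{-1/(2\ell)}m.$$

*Proof.* Ignore isolated vertices and use the norm $|h|^2=\sum_xd_x\|h_x\|_2^2/(2m)$, for which $P$ is self-adjoint. Let $\tilde c$ minimize $|\tilde c|^2+L|P^\ell(\tilde c-c)|^2$ over $k$-partitions. Put $h=c-\tilde c$ and $z=P^\ell h$.

The first-order condition says that $\tilde c_x$ is the projection of $L(P^\ell z)_x$ onto the simplex. The rows of $z$ sum to zero and its entries lie in $[-1,1]$, so $y=(z+1)/k$ is a $k$-partition. Adding a constant to all coordinates does not change the projection. Hence $\tilde c$ has the required form.

Comparing the objective at $\tilde c$ and $c$ gives $L|P^\ell h|^2\le1$. The spectral theorem and Hölder's inequality yield
$$|Ph|\le|P^\ell h|^{1/\ell}|h|^{1-1/\ell}\le2L^{-1/(2\ell)}.$$
The two quotients differ by at most $2\|Ah\|_1\le4m\sqrt k\,|Ph|$. ∎

The second ingredient is Lovász's counting argument, in a form that treats many matrices at once. Let $I,I'$ be finite colored sets, and let $\bar W$ be a symmetric matrix indexed by a finite set $\mathcal R$, with $\bar W^\ell$ positive. Suppose $I\times\mathcal R$ and $I'\times\mathcal R$ are identified by a bijection that preserves the color of the first coordinate. Call real square matrices $B$ on $I$ and $B'$ on $I'$ *matched* if $B\otimes\bar W=B'\otimes\bar W$ under this identification.

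**Lemma 7.** *There is a color-preserving bijection $\psi:I'\to I$ such that $B'_{ij}=B_{\psi(i)\psi(j)}$ for every matched pair $(B,B')$ and all $i,j\in I'$.*

*Proof.* Matched pairs form a vector space that is closed under transposition. Choose a basis $(B_s,B_s')$ in which each pair is symmetric or antisymmetric. The powers $C_s=B_s^\ell$ and $C_s'=(B_s')^\ell$ satisfy $C_s\otimes\bar W^\ell=C'_s\otimes\bar W^\ell$.

Let $\Gamma$ be a directed multigraph, possibly with loops, whose vertices are colored and whose arcs carry indices $s$. Define
$$\hom(\Gamma,C)=\sum_f\ \prod_{(u,v,s)\in\Gamma}C_s(f(u),f(v)),$$
where $f$ ranges over color-preserving maps to $I$. Tensoring with $\bar W^\ell$ multiplies this number by a positive factor that depends only on $\Gamma$ and $\bar W$. Thus $\hom(\Gamma,C)=\hom(\Gamma,C')$. By Möbius inversion over partitions of the vertices of $\Gamma$, the corresponding sums over injective maps also agree.

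Now let $\Gamma$ have vertex set $I'$. Each injective color-preserving $f:I'\to I$ gives a point $(C_s(f(u),f(v)))_{s,u,v}$. Each such map $I'\to I'$ gives a point defined in the same way from $C'$. We have shown that every monomial has the same sum over these two finite multisets, so the multisets are equal. The point of the identity map on $I'$ therefore comes from some injection $\psi:I'\to I$. It is a bijection because $|I|=|I'|$.

Thus $\psi$ identifies each $C_s'$ with $C_s$. An odd power is injective on Hermitian matrices, and hence on real symmetric matrices and on real antisymmetric matrices. So $\psi$ identifies each $B_s'$ with $B_s$. Linearity completes the proof. ∎

The third ingredient is the main step. Let $\Delta$ be the set of probability distributions on $[r]\times[r]\times[k]$. Let $T_a$ be the linear map that multiplies entry $(b,b',i)$ by $\Pi(a,b)/\pi_b$. Let $T_a'$ multiply it by $\Pi(a,b')/\pi_{b'}$. A subscript $*$ denotes the image of a measure under a map.

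**Lemma 8** (Cancellation Lemma)**.** *Let $\lambda,\lambda'$ be nonzero finite symmetric measures on $\Delta\times\Delta$, and let $Z,Z'\subseteq\Delta$ be the supports of their projections onto one factor. Suppose that every point of $Z$ has first marginal $\pi$, every point of $Z'$ has second marginal $\pi$, and*
$$\sum_{a,b}W_{ab}\,(T_a\times T_b)_*\lambda=\sum_{a,b}W_{ab}\,(T_a'\times T_b')_*\lambda'.\tag{6}$$
*Then there is a continuous map $\Phi:Z'\to Z$ with $(\Phi\times\Phi)_*\lambda'=\lambda$.*

*Proof.* The maps $T_a,T'_a$ depend only on row $a$ of $\Pi$. Let $\mathcal R$ be the set of distinct rows. Grouping terms, we index (6) by $\mathcal R$, with a symmetric coefficient matrix $\bar W$. Walks between types project to walks between rows, so $\bar W^\ell$ is positive.

Projecting (6) onto one factor and taking supports gives a compact set
$$X=\bigcup_{a\in\mathcal R}T_aZ=\bigcup_{a\in\mathcal R}T_a'Z'.$$
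Points of $T_aZ$ have first marginal $a$, and points of $T_a'Z'$ have second marginal $a$. So both unions are disjoint, and the first two marginals of each $x\in X$ lie in $\mathcal R$. Call this pair of marginals the *name* of $x$.

Define continuous maps $\tau_a,\tau_a':X\to X$, called *moves*, by $\tau_a(T_bz)=T_az$ and $\tau_a'(T_b'z')=T_a'z'$. Each move can be undone by another move. Hence the moves partition $X$ into orbits.

*Points of one orbit have distinct names.* If $x$ and $x'$ share an orbit, then $x'(b,b',i)=e^{u_b+v_{b'}}x(b,b',i)$ for some real vectors $u,v$. If they also share a name, then
$$0=\sum_{b,b',i}\big(x'(b,b',i)-x(b,b',i)\big)(u_b+v_{b'}).$$
Each term has the form $x(b,b',i)\,t(e^t-1)$ and is nonnegative. So every term vanishes, and $x=x'$. This is the uniqueness property of matrix scaling (Sinkhorn 1967). In particular, every orbit has at most $r^2$ points.

*Reduction to finite sets.* The *diagram* of an orbit is its set of names, together with the action of all moves on these names. Let the *class* $\kappa(x)$ consist of the diagram of the orbit of $x$ and the name of $x$. There are finitely many classes, and the moves act on them.

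The class of $x$ is determined by the names reached from $x$ by sequences of at most $r^2$ moves. Each such name is a continuous function of $x$ with finite range. Therefore $\kappa$ is locally constant.

Fix $o\in\mathcal R$. Identify $Z$ with $T_oZ$ and $Z'$ with $T_o'Z'$, carrying the measures along. Then (6) holds with $\tau,\tau'$ in place of $T,T'$. Let $I=\kappa(Z)$ and $I'=\kappa(Z')$, colored by their diagrams.

The map $(i,a)\mapsto\tau_ai$ is a bijection from $I\times\mathcal R$ to $\kappa(X)$: one reads $a$ from the name and recovers $i$ by applying $\tau_o$. Likewise, $(i,a)\mapsto\tau'_ai$ is a bijection from $I'\times\mathcal R$ to $\kappa(X)$. Both preserve diagrams, so Lemma 7 gives a bijection $\psi:I'\to I$.

For $x\in Z'$, let $\Phi(x)$ be the unique point of class $\psi(\kappa(x))$ in the orbit of $x$. It exists because $\psi$ preserves diagrams, and it lies in $Z$ because its first marginal is $o$. On each class, $\Phi$ is a fixed sequence of moves, so $\Phi$ is continuous.

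*The map transports the measure.* Let $F$ be continuous on $Z\times Z$, and fix $i_0,j_0\in I$. Define $h(x,x')$ as the value of $F$ at the points of classes $i_0$ and $j_0$ in the orbits of $x$ and $x'$. Set $h=0$ if either point does not exist. Then $h$ is continuous, and a move in either argument leaves it unchanged. Put
$$B_{ij}=\int_{\kappa(x)=i,\ \kappa(x')=j}h\,d\lambda,\qquad B'_{ij}=\int_{\kappa(x)=i,\ \kappa(x')=j}h\,d\lambda'.$$
Integrate $h$ over the pair of classes $(\tau_ai,\tau_bj)$ against the left side of (6). Only the term $(a,b)$ contributes, and the result is $\bar W_{ab}B_{ij}$. The right side gives the corresponding entry of $B'\otimes\bar W$. Thus $B$ and $B'$ are matched, and
$$B_{i_0j_0}=B'_{\psi^{-1}(i_0)\,\psi^{-1}(j_0)}.$$
The left side is the integral of $F$ against $\lambda$ over the classes $(i_0,j_0)$. The right side is the integral of $F(\Phi x,\Phi x')$ against $\lambda'$ over their preimage. Summing over $i_0$ and $j_0$ proves the lemma. ∎

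*Proof of Lemma 5.* Suppose there is a sequence of counterexamples with $\eta\to0$. We omit the index of the sequence. In this proof, $f\approx g$ means $\|f-g\|_G=o(m)$. The operator $P$ is a contraction in this norm.

*Step 1: walks on the sample.* By uniform approximation, (E2) gives deviation $o(m)$ for each fixed continuous test function. Take $\phi(z,t)=F(z)t$ and maximize over the last column of the test matrix. For each fixed continuous $F$, we obtain
$$P\big(1_aF(Py)\big)\approx\pi_aP\big(F(Py)\big),\tag{7}$$
uniformly over $y\in[-1,1]^{V\times(K-1)}$. In particular, $P1_a\approx\pi_a$.

Together with (E1), this gives $\sum_x|d_H(x)-\rho_{\sigma_x}d_x|=o(m)$. Hence $\|H\|_1=2m\|W\|_1+o(m)$. The same holds for $G'$, so $m'/m\to1$.

We claim that for every fixed $j\ge1$, uniformly over $f\in[-1,1]^V$,
$$(P_H^jf)_x\approx\sum_b\frac{R^j(\sigma_x,b)}{\pi_b}\,\big(P^j(1_bf)\big)_x.\tag{8}$$
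For $j=1$, this follows from (E1) and the estimate for $d_H$. For the induction step, apply the case $j=1$ to $P_H^jf$ and substitute (8). Then use $P(1_aP^j(1_bf))\approx\pi_aP^{j+1}(1_bf)$, which is a case of (7).

*Step 2: a partition with no counterpart.* Pass to a subsequence and exchange the explanations if necessary. We may then assume that some quotient of $G$ is at distance at least $\epsilon m/2$ from $\mathcal Q_k(A')$. By Lemma 6, there are a fixed $L$ and $k$-partitions $y$ such that the quotient of $\tilde c=F_L(P^\ell y)$ is at distance at least $\epsilon m/4$ from $\mathcal Q_k(A')$.

Define $Y_x\in\Delta$ by $Y_x(b,b',i)=1[\sigma_x=b,\ \sigma_x'=b']\,y_{xi}$. Average it along walks in the three graphs:
$$\theta=P^\ell Y,\qquad\theta'=(P')^\ell Y,\qquad\omega=P_H^\ell Y.$$
By (8), $\omega_x\approx T_{\sigma_x}\theta_x$. Moreover, $\tilde c_x=F_0(\theta_x)$, where $F_0$ applies $F_L$ to the third marginal.

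*Step 3: passing to the limit.* Place mass $1/m$ at $(\theta_u,\theta_v)$ for each ordered edge $uv$ of $G$. Do the same with $\theta'$ on $G'$ and with $\omega$ on $H$. Along a subsequence, these measures on the compact set $\Delta\times\Delta$ converge weakly to symmetric measures $\lambda$, $\lambda'$ and $\nu$, respectively. Since $P^\ell1_b\approx\pi_b$, and likewise in $G'$, the measures $\lambda$ and $\lambda'$ meet the conditions on marginals in Lemma 8.

For bounded Lipschitz functions $f,g$, we have
$$\begin{aligned}\sum_{u,v}H_{uv}f(\omega_u)g(\omega_v)&=\sum_{u,v}A_{uv}M(\sigma_u,\sigma_v)\,f(T_{\sigma_u}\theta_u)\,g(T_{\sigma_v}\theta_v)+o(m)\\&=\sum_{a,b}W_{ab}\sum_{u,v}A_{uv}\,f(T_a\theta_u)\,g(T_b\theta_v)+o(m).\end{aligned}$$
The first equality uses (E1). The second applies (7) at each endpoint, which is allowed because $\theta=P(P^{\ell-1}Y)$ has $K-1$ columns. Therefore $\nu$ equals the left side of (6). By symmetry, it also equals the right side.

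Let $\Phi$ be given by Lemma 8. By the Tietze theorem, followed by projection onto the simplex, $F_0\circ\Phi$ extends to a continuous map $F_1$ from $\Delta$ to the simplex in $\mathbb R^k$. The $k$-partition $c_x'=F_1(\theta_x')$ satisfies
$$\lim\frac{c'^\top A'c'}m=\int F_1(x)F_1(x')^\top d\lambda'=\int F_0(x)F_0(x')^\top d\lambda=\lim\frac{\tilde c^\top A\tilde c}m.$$
This contradicts the choice of $\tilde c$. ∎

## 4 Lower Bounds

**Bipartite Masks.** *Proof of Theorem 2(b).* For uniform $z\in\{\pm1\}^V$, let $G_z$ join the pairs of opposite sign, and let $G'_z$ join the pairs of equal sign. With high probability, both have $(1/4+o(1))n^2$ edges. Their maximum cuts are $(1/4+o(1))n^2$ and $(1/8+o(1))n^2$.

Let $s:[r]\to\{\pm1\}$ be a bipartition of the type graph, and put $z'_x=z_xs(\sigma_x)$. Then $z'$ is uniform and independent of $\sigma$. An edge $uv$ can survive only if $s(\sigma_u)\ne s(\sigma_v)$, and on these pairs $G_z$ and $G'_{z'}$ coincide. So $(H,\sigma)$ has the same distribution for the two random networks. An estimator with error $m/5$ would distinguish them. ∎

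**The Order of the Error.** We use the standard second moment calculation for a planted partition, as in Mossel, Neeman, and Sly (2015) and Bei and Wu (2026).

*Proof of Theorem 3.* Let $\alpha=D/n$ and $\beta=20/\sqrt D$. In $G_0$, each pair is an edge independently with probability $\alpha$. In $G_1$, we draw uniform signs $z$ and use probability $\alpha(1-\beta z_uz_v)$. With high probability, both graphs have between $Dn/4$ and $Dn$ edges.

By the Chernoff bound, a fixed cut of $G_0$ exceeds $Dn/4+n\sqrt D$ with probability at most $e^{-4n/3}$. So with high probability no cut does. In $G_1$, the cut given by $z$ has mean $Dn/4+5n\sqrt D-O(D)$ and variance $O(Dn)$. It therefore exceeds $Dn/4+4n\sqrt D$ with high probability. An estimator with error $\sqrt{mn}\le n\sqrt D$ would force the total variation distance between the two laws of $(H,S)$ to be at least $1/3-o(1)$.

Condition on $S$, with $|V\setminus S|\le2(1-p)n$, which holds with high probability. Put $t=\alpha\beta^2/(1-\alpha)\le800/n$. For uniform signs $w$, let $a=\sum_{u\notin S}w_u$ and $b=\sum_{u\in S}w_u$. The $\chi^2$-divergence between the samples satisfies
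$$1+\chi^2=\mathbb E\prod_{\{u,v\}\not\subseteq S}(1+tw_uw_v)\le\mathbb E\,e^{t(a^2/2+ab)}\le\mathbb E\,e^{(t+t^2n)a^2/2}\le\big(1-C_1(1-p)\big)^{-1/2},$$
where $C_1$ is an absolute constant and $p$ is close to $1$. For a suitable $p_0$, we get $\chi^2\le1/25$. The total variation distance is then at most $1/10+o(1)$, a contradiction. ∎

**Finding a Cut.** *Proof of Theorem 4.* Divide $V$ into blocks of size $D$, and let $S'$ be an independent copy of $S$. Let $G$ join two vertices of the same block unless both are in $S'$. The sample is unchanged if $S$ and $S'$ are exchanged within any block.

We help the algorithm by revealing, for each block $B$, the unordered pair $\{S\cap B,S'\cap B\}$. When it queries a vertex of $B$, we also reveal which set is which. At least half of the blocks are never queried. In each of them, the two orders remain equally likely.

Fix an unqueried block $B$, and let $x\in\{\pm1\}^B$ be the returned cut there. Write $\bar x_U=\sum_{u\in U\cap B}x_u/D$. The cut has size
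$$\frac{D^2}4\Big(1-\bar x_B^2-\frac{|S'\cap B|^2}{D^2}+\bar x_{S'}^2\Big).$$
Suppose first that $S$ and $S'$ divide $B$ into four equal cells. The maximum cut of the block is then $D^2/4$. Averaged over the two orders, the loss is
$$\frac{D^2}4\Big(\bar x_B^2+\frac14-\frac{\bar x_S^2+\bar x_{S'}^2}2\Big).$$
The bracket is a continuous nonnegative function of the averages of $x$ on the four cells. It could vanish only if $\bar x_B=0$ and $|\bar x_S|=|\bar x_{S'}|=1/2$. But the last condition makes $x$ constant on three cells, which forces $|\bar x_B|\ge1/2$. By compactness, the loss is $\Omega(D^2)$.

By continuity, this remains true when the cell sizes are within $\epsilon_0D$ of $D/4$, for a small absolute constant $\epsilon_0$. For large $D$, each block has this property with probability at least $0.9$. So the expected number of such blocks that are unqueried is at least $0.4\,n/D$. The loss in every block is nonnegative, so the expected total loss is at least $\gamma Dn$ for an absolute constant $\gamma>0$.

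Some fixed $G$ has at least this expected loss. Since the loss is at most $m$, that network satisfies $\gamma Dn\le m\le Dn/2$. ∎
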